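# Robust Test Allocation in Series-Parallel Reliability Growth: Nearly Linear Time for Initial Testing Times of at Least One, NP-Hardness Below

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliability growth testing must divide limited resources among subsystems whose AMSAA growth parameters are uncertain. Heydari and Sullivan modeled this problem with a budgeted uncertainty set. For series systems with initial testing times of at least one, they proved that a cutting-plane algorithm converges within a number of iterations exponential in the number $N$ of subsystems. Under the same condition on initial testing times, we solve the problem for all series-parallel systems with identical components within each subsystem. Tolerance $\epsilon$ is reached in $N\cdot\mathrm{poly}(V,B,\log N,\log(1/\epsilon))$ bit operations, where $V$ is the number of resources and $B$ bounds the bit length of the data written over a common denominator. The condition is sharp: for every fixed rational initial testing time in $(0,1)$, the problem with tolerance given in binary is NP-hard, even for series systems with one resource. For arbitrary positive initial testing times, we obtain additive error $\epsilon$ in reliability in time polynomial in the input size and $1/\epsilon$.

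## 1 Introduction

A design becomes more reliable as developmental tests expose failure modes that can then be corrected. Test time is scarce, and it must be divided among subsystems before their growth rates are well estimated. This paper studies how much computation is needed to find the allocation with the best worst-case reliability.

The standard description of reliability growth is the AMSAA model of Crow [6], in which the failure intensity is a power of the accumulated test time. Coit [5] used it to allocate test times in a series system, which gives a convex program. Series-parallel versions have been approached by heuristics and by successively refined integer programs; see [11, 12] and their references. Awad [1] allows random failure rates, and Wang et al. [17] allow interval-valued parameters.

The closest work is that of Heydari and Sullivan [12], who place both AMSAA parameters of every subsystem in a budgeted uncertainty set. For series systems with initial testing times of at least one, they find worst-case scenarios by dynamic programming. Their Theorem 7 shows that a cutting-plane algorithm reaches an $\epsilon$-optimal plan. Its proof allows $K^N+1$ iterations, where the grid size $K$ grows as $\epsilon$ decreases. They treat the series-parallel model as nonconvex, solve it by nested sequences of integer programs, and sketch a convergence argument. We know of no later polynomial bound for that model.

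General results in robust optimization do not give the bound sought here. The iteration bound of Mutapcic and Boyd [14] is also exponential in the dimension. Dualizing the budget, as Bertsimas and Sim [4] do for linear models, leaves a gap (Counterexample 1). For series systems, one could combine the dynamic program of [12] with the ellipsoid method in dimension $N$, but the resulting polynomial is far from linear.

We prove three results for the series-parallel model of [12], in which the components of each subsystem are identical.

1. If all initial testing times are at least one, the problem is solvable in $N\cdot\mathrm{poly}(V,B,\log N,\log(1/\epsilon))$ bit operations, for integer or fractional uncertainty budgets (Theorem 5).
2. If the value one is replaced by any smaller positive rational constant, a running time polynomial in the input size and $\log(1/\epsilon)$ is impossible unless P = NP (Theorem 6). Thus this assumption, adopted in [12] for convenience, marks a complexity threshold.
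3. For arbitrary positive initial testing times, additive error $\epsilon$ in reliability is attainable in time polynomial in the input size and $1/\epsilon$ (Theorem 7).

Our starting point is the classical fact that a parallel group of identical exponential components has an increasing failure rate [2]. It implies that the series-parallel model is convex after taking logarithms, and that the exchange argument of [12] still applies. The main step then groups the worst-case scenarios into convex constraints, of which at most four determine the optimal value, and locates these by binary search. The grouping is inspired by the two-slice lemma of Barman et al. [3] for the parity polytope. Other borrowed techniques are credited where they are used.

Section 2 defines the problem. Section 3 treats initial testing times of at least one, and Section 4 treats arbitrary ones. Section 5 covers other redundancy structures and separate uncertainty budgets, and Section 6 concludes.

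## 2 Background and Problem Definition

We use the model of [12]. There are $N$ independent subsystems in series. Subsystem $\ell$ consists of $M_\ell\ge1$ independent, identical components in parallel and is tested for $\tau_\ell$ time units. The feasible plans form the set

$$
X=\Big\{\tau \;\Big|\; \sum_{\ell=1}^N c^v_\ell\tau_\ell\le b_v,\ v=1,\dots,V;\ \ \tau\ge\tau^0\Big\},
$$

where $c^v_\ell\ge0$ and $\tau^0_\ell>0$. We assume that $X$ is nonempty and bounded.

A *scenario* $\gamma$ assigns a point $\gamma_\ell=(\gamma^L_\ell,\gamma^B_\ell)\in[0,1]^2$ to each subsystem. It determines the AMSAA parameters

$$
\lambda_\ell=\bar\lambda_\ell+\sigma^L_\ell\gamma^L_\ell,\qquad \beta_\ell=\bar\beta_\ell+\sigma^B_\ell\gamma^B_\ell .
$$

All four coefficients are nonnegative, and $\bar\beta_\ell+\sigma^B_\ell\le1$. For a budget $\Phi\in[0,2N]$, the uncertainty set $U_\Phi$ consists of the scenarios with $\sum_\ell(\gamma^L_\ell+\gamma^B_\ell)\le\Phi$.

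A component of subsystem $\ell$ survives a mission of length $t$ with probability $e^{-u_\ell}$, where

$$
u_\ell(\tau_\ell,\gamma_\ell)=t\,\lambda_\ell\beta_\ell\,\tau_\ell^{\beta_\ell-1}.
$$

We call the negative logarithm of a reliability a *loss*. The losses of a subsystem and of the system are

$$
h_\ell=H_{M_\ell}(u_\ell),\qquad F(\tau,\gamma)=\sum_{\ell=1}^N h_\ell(\tau_\ell,\gamma_\ell),
$$

where $H_M(u)=-\ln\big(1-(1-e^{-u})^M\big)$. The robust allocation problem is

$$
L^*=\min_{\tau\in X}L(\tau),\qquad L(\tau)=\max_{\gamma\in U_\Phi}F(\tau,\gamma). \tag{1}
$$

The robust reliability of a plan is $R(\tau)=e^{-L(\tau)}$, and its maximum is $R^*=e^{-L^*}$. Model (1) is equivalent to Model (40) of [12], and to their Model (11) when every $M_\ell=1$.

A plan $\tau\in X$ is *$\epsilon$-optimal* if $L(\tau)\le L^*+\epsilon$. Such a plan has $R(\tau)\ge e^{-\epsilon}R^*\ge R^*-\epsilon$, so it also meets the additive criterion of [12].

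**Scaling.** Let $\tau^{\max}_\ell$ be the largest value of $\tau_\ell$ in $X$, and write $\tau_\ell=\tau^0_\ell+\xi_\ell(\tau^{\max}_\ell-\tau^0_\ell)$. Resources with no slack at $\tau^0$ then impose no further condition. Dividing each other resource constraint by its slack gives the feasible set

$$
Y=\{\xi\in[0,1]^N\mid A\xi\le\mathbf 1\},
$$

where $A$ has at most $V$ rows and entries in $[0,1]$. We use the same symbol for a function of $\tau$ and the corresponding function of $\xi$.

**Running times.** The data are fractions over a common denominator, with the numerators and the denominator at most $2^B$. We write $\mathrm{poly}$ for a fixed polynomial in $V$, $B$, $\log N$ and $\log(1/\epsilon)$, and $\widetilde O(N)$ for $N\cdot\mathrm{poly}$ bit operations. In Section 3, every auxiliary tolerance $\eta$ satisfies $\log(1/\eta)\le\mathrm{poly}$.

Besides polynomial-time linear programming, we use two results from Grötschel, Lovász and Schrijver [10].

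**(F1)** [10, Theorem 4.3.13] Let $f:\mathbb R^d\to\mathbb R$ be convex, $\Lambda$-Lipschitz, and bounded by $\Lambda$ in absolute value on a rational box. Suppose an oracle evaluates $f$ to any requested accuracy. Then $f$ can be minimized over the box to within $\eta$ in oracle time polynomial in $d$, $\log(\Lambda/\eta)$ and the encoding length of the box. This also covers Lipschitz convex functions on an interval, which extend linearly to $\mathbb R$.

**(F2)** [10, Section 3.2] The central-cut ellipsoid method in $\mathbb R^d$ retains every point of its initial ball that satisfies all cuts made. It reduces the volume by a factor $e^{-\Omega(1/d)}$ per step, using precision polynomial in $d$ and the number of steps.

## 3 Solution Method for Initial Testing Times of at Least One

### 3.1 Convexity and Worst-Case Scenarios

We first show that redundancy does not destroy convexity. Theorem 1(a) and Lemma 1 hold for all positive initial testing times.

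**Theorem 1.**

(a) The function $h_\ell$ is convex in $\tau_\ell>0$ and nondecreasing in $\gamma^L_\ell$. In particular, Model (1) is a convex optimization problem.

(b) If $\tau_\ell\ge1$, then $h_\ell$ is nondecreasing and convex in each of $\gamma^L_\ell$ and $\gamma^B_\ell$ when the other is fixed.

**Proof.** For $u>0$ and $q=1-e^{-u}$,

$$
H_M'(u)=\frac{Mq^{M-1}(1-q)}{1-q^M}=\frac{M}{1+q^{-1}+\dots+q^{-(M-1)}}. \tag{2}
$$

This derivative is nondecreasing in $u$ and lies in $[0,1]$. Hence $H_M$ is convex and nondecreasing, and it suffices to prove the stated properties for $u_\ell$.

Since $\beta_\ell-1\le0$, the function $u_\ell$ is convex in $\tau_\ell$. It is affine and nondecreasing in $\gamma^L_\ell$. If $\tau_\ell\ge1$, then $\beta\tau_\ell^{\beta-1}$ is a product of two nonnegative, nondecreasing, convex functions of $\beta\ge0$, so it is nondecreasing and convex. Finally, $L$ is a maximum of convex functions. ∎

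**Lemma 1.** There is an integer $W=2^{O(B)}$ that bounds $h_\ell$ and the absolute values of its first partial derivatives for $(\xi_\ell,\gamma_\ell)\in[0,1]^3$. Each of the following can be done to within $2^{-p}$, in time polynomial in $B$, $p$ and the length of the rational arguments:

- evaluating $h_\ell$ and $\partial h_\ell/\partial\xi_\ell$;
- maximizing $h_\ell(\xi_\ell,\cdot)$ over a line segment in $[0,1]^2$.

**Proof.** The bounds follow from $2^{-B}\le\tau_\ell\le2^{O(B)}$, $H_M(0)=0$ and $0\le H'_M\le1$.

The function $u_\ell$ and its derivative are computed from logarithms and exponentials. If $u\ge\ln M+p+2$, then $H_M(u)=u-\ln M+O(2^{-p})$ and $H_M'(u)=1-O(2^{-p})$. Otherwise $1-q^M\ge e^{-u}\ge2^{-O(B+p)}$, so the defining formulas can be evaluated with $O(B+p)$ bits.

Because $H_M$ is nondecreasing and $1$-Lipschitz, the last task reduces to maximizing $u_\ell$. Along a segment parametrized by $x\in[0,1]$, we have $u_\ell=P(x)e^{(a+bx)\ln\tau_\ell}$, where $P$ has degree at most two and $a+bx\in[-1,0]$. Replacing $\ln\tau_\ell$ by a close rational changes this function uniformly little. The resulting function is constant, or its stationary points are the roots of a nonzero rational polynomial of degree at most two. We approximate these roots and compare them with the endpoints, as in [12, Theorem 3]. ∎

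For the rest of this section, assume $\tau^0_\ell\ge1$ for every $\ell$. The next proof is the exchange argument of [12, Theorem 2], applied to the loss.

**Theorem 2.** Every $\tau\in X$ has a worst-case scenario that spends exactly $\Phi$ and in which at most one subsystem has a noninteger coordinate.

**Proof.** By monotonicity, some worst-case scenario spends exactly $\Phi$. Among these, choose one with the fewest noninteger coordinates. Suppose two such coordinates belong to different subsystems, and vary them while keeping their sum fixed. By Theorem 1(b), the loss is convex along the resulting segment. One endpoint is therefore also a worst-case scenario. It has fewer noninteger coordinates, a contradiction. ∎

**Remark 1.** Section 4 of [12] states that the finite candidate sets of their Theorems 4–5 do not extend to series-parallel systems. Theorem 2 and the monotonicity of $H_M$ show that they do.

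One might now try to price the uncertainty budget with a single multiplier. This is not exact.

**Counterexample 1.** Take $N=M_1=t=\tau_1=\Phi=1$, $\bar\lambda_1=\bar\beta_1=0$ and $\sigma^L_1=\sigma^B_1=1$. The loss is $\gamma^L\gamma^B$, and its maximum over $U_\Phi$ is $1/4$. The Lagrangian bound is $\min_{\mu\ge0}\big(\mu+\max\{0,1-2\mu\}\big)=1/2$.

Instead, we fix how many subsystems receive each amount of the budget. Put $m=\min\{\lfloor\Phi\rfloor,2N-1\}$ and $\alpha=\Phi-m\in[0,1]$. Let $J$ consist of five *states* with amounts $z_j=0,\,1,\,2,\,\alpha,\,1+\alpha$. States are kept distinct even when their amounts coincide. Define

$$
w_{\ell j}(\xi_\ell)=\max\{h_\ell(\xi_\ell,\gamma_\ell)\mid \gamma_\ell\in[0,1]^2,\ \gamma^L_\ell+\gamma^B_\ell=z_j\}.
$$

By Theorem 1 and Lemma 1, these functions are convex, $W$-Lipschitz and efficiently computable, with values in $[0,W]$.

A *pattern* is a vector $\nu\in\mathbb Z_{\ge0}^J$ whose entries sum to $N$. Let $T(\xi;\nu)$ be the maximum of $\sum_\ell w_{\ell j(\ell)}(\xi_\ell)$ over all assignments that place exactly $\nu_j$ subsystems in state $j$. This function is convex in $\xi$. A *chain* is a finite arithmetic progression of distinct patterns, so it has at most $N+1$ members.

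For $e\in\{0,1\}$, let $\mathcal C_{e+1}$ be the chain of patterns with the following counts, where $k$ ranges over the integers that make all counts nonnegative.

| State | $0$ | $1$ | $2$ | $\alpha$ | $1+\alpha$ |
|---|---|---|---|---|---|
| Count | $N-1-m+e+k$ | $m-e-2k$ | $k$ | $1-e$ | $e$ |

Each of these two chains has at most $\Phi/2+1$ members, and one may be empty.

**Theorem 3.** For every $\xi\in Y$, we have $L(\xi)=\max\{T(\xi;\nu)\mid\nu\in\mathcal C_1\cup\mathcal C_2\}$.

**Proof.** Every assignment with one of these patterns spends $m+\alpha=\Phi$. Its value is thus the loss of a scenario in $U_\Phi$.

Conversely, take the scenario of Theorem 2. If $\Phi$ is not an integer, one subsystem receives $\alpha$ or $1+\alpha$ and all others receive integer amounts. If $\Phi$ is an integer, all amounts are integers. In that case either $\alpha=0$ and some subsystem receives $0$ or $1$, or $\alpha=1$ and every subsystem receives $2$. In every case, we can give one subsystem state $\alpha$ or $1+\alpha$ and give the others states $0,1,2$. The resulting pattern belongs to one of the chains, and the value of the assignment is at least $L(\xi)$. ∎

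For a fixed pattern, duality is exact.

**Lemma 2.** Define

$$
f_\nu(\xi,y)=\sum_{j\in J}\nu_jy_j+\sum_{\ell=1}^N\max_{j\in J}\{w_{\ell j}(\xi_\ell)-y_j\}.
$$

Then

$$
T(\xi;\nu)=\min_{y\in\mathbb R^J}f_\nu(\xi,y)=\min_{y\in[0,W]^J}f_\nu(\xi,y). \tag{3}
$$

For fixed $\xi$, the values of $T(\xi;\cdot)$ along a chain form a concave sequence.

**Proof.** The assignment problem defining $T$ is a transportation problem with integer supplies and demands. Its linear relaxation is therefore exact, and duality gives the first equality.

Adding a constant to all $y_j$ does not change $f_\nu$, so we may assume $\min_jy_j=0$. Every inner maximum is then nonnegative. Lowering any $y_j>W$ to $W$ leaves these maxima unchanged and does not increase the first sum. This gives the second equality.

By (3), $T(\xi;\cdot)$ is a minimum of affine functions of $\nu$, which proves concavity. ∎

### 3.2 Reduction to Four Constraints

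For later use, we allow any fixed number $r$ of chains $\mathcal C_1,\dots,\mathcal C_r$ whose patterns represent $L$ as in Theorem 3. At present $r=2$.

A *window* $\mathcal S$ consists of two consecutive members of each chain, or the whole chain if it has fewer than two members. Its *restricted model* is

$$
L_{\mathcal S}=\min_{\xi\in Y}\ \max_{\nu\in\mathcal S}T(\xi;\nu). \tag{4}
$$

Clearly $L_{\mathcal S}\le L^*$. The next lemma combines solutions of restricted models. Its last step is an algorithmic form of the connectedness argument used in proofs of Sion's minimax theorem [16].

**Lemma 3.** Let $G,T_a,\dots,T_b$ be convex functions on $Y$, where $0<b-a\le N$. Suppose that each $T_k$ is $NW$-Lipschitz in the maximum norm, and that $\Delta_k=T_{k+1}-T_k$ is pointwise nonincreasing in $k$. Suppose also that, given $k\in\{a,\dots,b-1\}$, a procedure returns $\xi^k\in Y$ with

$$
\max\{G(\xi^k),\,T_k(\xi^k),\,T_{k+1}(\xi^k)\}\le\theta .
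$$

Then, for $0<\eta<1/2$, we can find $\xi\in Y$ at which $G,T_a,\dots,T_b$ are all at most $\theta+2N\eta$. This takes $O(\log(b-a+1))$ calls to the procedure and $O(\log(NW/\eta))$ evaluations of the $\Delta_k$ to accuracy $\eta$. Neither $G$ nor $\theta$ needs to be known.

**Proof.** To *test* $\Delta_k$ at a point, compute it to within $\eta$. Call the test positive if the estimate is positive, and negative otherwise. A positive test implies $\Delta_k\ge-\eta$, and a negative test implies $\Delta_k\le\eta$.

Label index $k$ by the test of $\Delta_k$ at $\xi^k$. By convention, label $a-1$ positive and $b$ negative. Binary search, maintaining a positive left end and a negative right end, finds $k$ such that $k-1$ is positive and $k$ is negative. The labels need not be monotone for this.

If $k=a$, every $\Delta_i$ is at most $\eta$ at $\xi^a$, and we return $\xi^a$. If $k=b$, every $\Delta_i$ is at least $-\eta$ at $\xi^{b-1}$, and we return $\xi^{b-1}$.

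Otherwise, convexity gives $G\le\theta$ and $T_k\le\theta$ on the whole segment from $\xi^{k-1}$ to $\xi^k$. It suffices to find a point of this segment with

$$
\Delta_{k-1}\ge-2\eta\quad\text{and}\quad\Delta_k\le2\eta, \tag{5}
$$

because monotonicity of the differences then gives $T_i\le T_k+2N\eta$ for all $i$.

If $\Delta_k$ tests negative at $\xi^{k-1}$, that point satisfies (5). If not, $\Delta_k$ tests positive at one end of the segment and negative at the other. Bisect, preserving this property, until the ends are within $\eta/(2NW)$ of each other. At the positive end, $-\eta\le\Delta_k\le2\eta$. Since $\Delta_{k-1}\ge\Delta_k$, this point satisfies (5). ∎

Algorithm 1 applies the lemma once for each chain.

> **Algorithm 1.** Window search, started by SEARCH$(1,\emptyset)$.
>
> **function** SEARCH$(i,\mathcal S)$
>
> 1. If $i=r+1$, return a solution of Model (4) with error at most $\eta$.
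> 2. If $|\mathcal C_i|\le1$, return SEARCH$(i+1,\mathcal S\cup\mathcal C_i)$.
> 3. Otherwise write $\mathcal C_i=(\nu^a,\dots,\nu^b)$. Return the point given by Lemma 3 for $T_k=T(\cdot\,;\nu^k)$ and the procedure $k\mapsto$ SEARCH$(i+1,\mathcal S\cup\{\nu^k,\nu^{k+1}\})$.

**Theorem 4.** Algorithm 1 returns $\xi\in Y$ with

$$
L(\xi)\le\max_{\mathcal S}L_{\mathcal S}+(2rN+1)\eta,
$$

where the maximum is over windows. Consequently, $L^*=\max_{\mathcal S}L_{\mathcal S}$. For the chains of Theorem 3, the algorithm solves $O(\log^2(\Phi+2))$ restricted models, each with at most four patterns.

**Proof.** Put $\theta_0=\max_{\mathcal S}L_{\mathcal S}$. We claim that the output of SEARCH$(i,\mathcal S)$ satisfies

$$
T(\xi;\nu)\le\theta_0+\eta+2N\eta(r+1-i)\qquad\text{for all }\nu\in\mathcal S\cup\mathcal C_i\cup\dots\cup\mathcal C_r .
$$

For $i=r+1$, the set $\mathcal S$ is a window and the claim follows from Line 1. We proceed by downward induction. Line 2 preserves the claim. For Line 3, let $G$ be the maximum of $T(\cdot\,;\nu)$ over $\mathcal S\cup\mathcal C_{i+1}\cup\dots\cup\mathcal C_r$, or zero if this set is empty. Lemma 2 and the induction hypothesis supply the assumptions of Lemma 3, which proves the claim.

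The case $i=1$ and Theorem 3 give the stated bound. Letting $\eta\to0$ gives $L^*\le\theta_0$, and the reverse inequality was noted above. Each of the two levels of recursion makes $O(\log(\Phi+2))$ calls. ∎

### 3.3 Solving the Restricted Models

By (3), the subsystems in Model (4) interact only through a bounded number of variables $y$ and $O(V)$ constraints. We can therefore run the ellipsoid method in a dimension independent of $N$. The next two lemmas follow the accuracy-certificate technique of Nemirovski, Onn and Rothblum [15]. We include proofs to account for inexact evaluations.

**Lemma 4.** Let $Z=\{x\in[0,1]^d\mid A'x\le\mathbf 1\}$, where $A'$ has rational entries in $[0,1]$. Suppose an oracle returns, for each queried $x\in Z$, a rational vector $g(x)$ with $\|g(x)\|_1\le\Lambda$. For $0<\eta<\Lambda$, we can generate queries $x^1,\dots,x^s\in Z$ such that

$$
\min_i\ g(x^i)\cdot(x^i-x)\le\eta\qquad\text{for every }x\in Z.
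$$

The oracle time is polynomial in $d$, $\log(\Lambda/\eta)$ and the encoding length of $A'$.

**Proof.** Run (F2) from a ball containing the cube. If the center is outside $Z$, cut in the direction of a violated constraint. Otherwise call the center $x^i$ and keep the halfspace $g(x^i)\cdot(x-x^i)\le0$. If $g(x^i)=0$, we are done.

Put $\delta=\eta/\Lambda$ and stop when the volume is below $\delta^d/d!$. The set $Z$ contains the standard simplex, so for each $x\in Z$, the subset $(1-\delta)x+\delta Z$ of $Z$ has volume at least $\delta^d/d!$. Some point $x'$ of this subset has therefore been removed, necessarily by an oracle cut $i$. Hence

$$
g(x^i)\cdot(x^i-x)<g(x^i)\cdot(x'-x)\le\delta\Lambda=\eta. \qquad\blacksquare
$$

**Lemma 5.** Consider a fixed number of functions $f_i(\xi)=\sum_\ell f_{i\ell}(\xi_\ell)$. Suppose each $f_{i\ell}$ is convex and $W'$-Lipschitz on $[0,1]$, with $|f_{i\ell}|\le W'$ and $\log W'\le\mathrm{poly}$. Suppose also that it can be evaluated to $\mathrm{poly}$ bits in $\mathrm{poly}$ time. Then $\max_if_i$ can be minimized over $Y$ to within $\eta$ in $\widetilde O(N)$ time.

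**Proof.** We first remove the resource constraints. For $\xi\in[0,1]^N$, let $s(\xi)=\max\{0,\max_v(A\xi)_v-1\}$ and

$$
P(\xi)=\max_if_i(\xi)+NW's(\xi)+2NW'.
$$

The point $\xi/(1+s(\xi))$ lies in $Y$ and differs from $\xi$ by at most $s(\xi)$ in each coordinate. Its objective value is thus at most $P(\xi)-2NW'$. On $Y$, the objective equals $P-2NW'$. It therefore suffices to minimize $P$ over the cube. Let $P^*$ be this minimum.

The function $P$ is the maximum of $d=O(V)$ nonnegative, separable, convex functions. Collect them in a vector $\mathbf P$, and let $Z=\{\pi\in\mathbb R^d_{\ge0}\mid\sum_j\pi_j\le1\}$. For $\pi\in Z$, minimizing $\pi\cdot\mathbf P$ over the cube splits into $N$ univariate problems. By (F1), in $\widetilde O(N)$ time we obtain a point $\xi(\pi)$ within $\eta$ of the minimum, and so

$$
\pi\cdot\mathbf P(\xi(\pi))\le P^*+\eta .
$$

We also compute a vector $\tilde{\mathbf P}(\pi)$ within $\eta$ of $\mathbf P(\xi(\pi))$ in each coordinate.

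Apply Lemma 4 with $g=-\tilde{\mathbf P}$. It makes $\mathrm{poly}$ queries $\pi^i$, and for every $\pi\in Z$ some $i$ satisfies

$$
\pi\cdot\tilde{\mathbf P}(\pi^i)\le\pi^i\cdot\tilde{\mathbf P}(\pi^i)+\eta\le P^*+3\eta .
$$

By the minimax theorem, there are convex weights $\omega_i$ for which every coordinate of $\sum_i\omega_i\tilde{\mathbf P}(\pi^i)$ is at most $P^*+3\eta$. We find such weights by minimizing the largest coordinate, which is a linear program of size $\mathrm{poly}$. By convexity, $\xi=\sum_i\omega_i\xi(\pi^i)$ has $P(\xi)\le P^*+4\eta$.

Finally, divide $\xi$ by a close upper estimate of $1+s(\xi)$ and round its coordinates down to $\mathrm{poly}$ bits. This gives a point of $Y$ at an additional cost of at most $\eta$. Replacing $\eta$ by $\eta/5$ completes the proof. ∎

**Lemma 6.** In $\widetilde O(N)$ time, we can evaluate $T(\xi;\nu)$ to within $\eta$ at a point with $\mathrm{poly}$-bit coordinates. In the same time, we can solve Model (4) to within $\eta$.

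**Proof.** For the first claim, apply (F1) to (3). The dimension $|J|$ is fixed, and evaluating $f_\nu$ takes $\widetilde O(N)$ time.

For the second, introduce a vector $y^\nu\in\mathbb R^J$ for each $\nu\in\mathcal S$, and set

$$
\Psi(y)=\min_{\xi\in Y}\ \max_{\nu\in\mathcal S}f_\nu(\xi,y^\nu).
$$

Each $f_\nu$ is jointly convex, so $\Psi$ is convex. It is also $2N$-Lipschitz in the maximum norm. By (3), its minimum over $[0,W]^{|J||\mathcal S|}$ is $L_{\mathcal S}$.

For fixed $y$, each $f_\nu$ is separable in $\xi$, so Lemma 5 evaluates $\Psi$ in $\widetilde O(N)$ time. By (F1), $\mathrm{poly}$ evaluations give $\hat y$ with $\Psi(\hat y)\le L_{\mathcal S}+\eta/2$. One more application of Lemma 5 gives $\xi\in Y$ with

$$
T(\xi;\nu)\le f_\nu(\xi,\hat y^\nu)\le L_{\mathcal S}+\eta\qquad\text{for all }\nu\in\mathcal S. \qquad\blacksquare
$$

We can now prove the main result.

**Theorem 5.** Suppose $\tau^0_\ell\ge1$ for all $\ell$. For arbitrary redundancy levels $M_\ell$, any budget $\Phi\in[0,2N]$ and any $\epsilon\in(0,1/2)$, a deterministic algorithm finds an $\epsilon$-optimal plan for Model (1), together with a number within $\epsilon$ of $L^*$. It uses

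$$
N\cdot\mathrm{poly}\big(V,B,\log N,\log(1/\epsilon)\big)
$$

bit operations.

**Proof.** Run Algorithm 1 with $\eta=\epsilon/(4rN+4)$. By Theorem 4, the output $\xi$ satisfies $L(\xi)\le L^*+\epsilon/2$. The algorithm performs $\mathrm{poly}$ restricted solves, tests and bisection steps. By Lemma 6, each takes $\widetilde O(N)$ time. The recursion has fixed depth, so all coordinates keep $\mathrm{poly}$ bits.

To estimate $L(\xi)$, repeat the binary search of Lemma 3 on each nonempty chain, making every test at the fixed point $\xi$. This finds a pattern whose value is within $N\eta$ of the maximum on its chain. Evaluating these patterns gives $L(\xi)$ to within $(N+1)\eta\le\epsilon/2$. ∎

## 4 Solution Method for Arbitrary Initial Testing Times

When $\tau_\ell<1$, the function $\beta\tau_\ell^{\beta-1}$ can be strictly concave, and Theorem 1(b) fails. We show that this changes the complexity of the problem, however close to one the initial testing times are. We then give an approximation scheme.

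### 4.1 Hardness

Fix a rational $\bar\tau\in(0,1)$ and put $\kappa=\ln(1/\bar\tau)$. Fix a rational $\sigma>0$ with $\max\{\sigma,\kappa\sigma\}\le0.01$, and put $c=\sigma\kappa\bar\tau/2$. In this subsection, $t=1$ and $M_\ell=1$, so $h_\ell=u_\ell$.

Hardness proofs for continuous knapsack problems often use returns that touch a common line only at zero and at the item size; see, for example, [9, Theorem 2]. The next lemma produces this behavior with AMSAA parameters. We abbreviate $(\gamma^L,\gamma^B)$ by $(p,y)$.

**Lemma 7.** Let $a\in[1/2,1]$ be rational, and set $\bar\beta=2\sigma$ and $\sigma^B=\sigma$. There are efficiently approximable numbers $\bar\lambda,\sigma^L>0$ and $o\in[1,1.1]$ such that

$$
D(p,y)=o+p+y-u(\bar\tau,(p,y))
$$

is nonnegative on $[0,1]^2$ and vanishes at $(0,0)$ and $(1,a)$. Moreover, if $\hat p\in\{0,1\}$ is nearest to $p$, then

$$
|p+y-\hat p(1+a)|\le4\sqrt{D(p,y)/c}. \tag{6}
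$$

**Proof.** Write $\beta=\sigma(2+y)$ and $g(y)=\beta\bar\tau^{\beta-1}$. Since $\kappa\beta\le0.03$,

$$
0<g'(y)=\sigma\bar\tau^{\beta-1}(1-\kappa\beta)\le\sigma/\bar\tau,\qquad
-g''(y)=\sigma^2\kappa\bar\tau^{\beta-1}(2-\kappa\beta)\ge\sigma^2\kappa .
$$

The ratio $\rho(y)=g(y)/g'(y)=(2+y)/(1-\kappa\beta)$ lies in $[2+y,\,2.1+y]$. Define

$$
o=\rho(a)-1-a,\qquad \bar\lambda=o/g(0),\qquad \sigma^L=1/g'(a)-\bar\lambda .
$$

Then $o\in[1,1.1]$ and $\bar\lambda g'(0)=o/\rho(0)\le0.55$. Since $g'(a)\le g'(0)$, it follows that $\sigma^L>0$. The bounds on the derivatives give

$$
\begin{aligned}
D(0,y)&=y-\bar\lambda\,(g(y)-g(0))\ \ge\ 0.45\,y\ \ge\ cy^2,\\
D(1,y)&=\frac{g(a)+g'(a)(y-a)-g(y)}{g'(a)}\ \ge\ c(y-a)^2 .
\end{aligned}
$$

These expressions vanish at $y=0$ and $y=a$, respectively. Because $D$ is affine in $p$,

$$
D(p,y)\ge c\big[(1-p)y^2+p(y-a)^2\big]=c\big[(y-pa)^2+p(1-p)a^2\big].
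$$

As $p(1-p)\ge(p-\hat p)^2$, both $|y-pa|$ and $a|p-\hat p|$ are at most $\sqrt{D/c}$. The left side of (6) is at most $|y-pa|+(1+a)|p-\hat p|$, and $1+a\le3a$. This proves (6). ∎

**Theorem 6.** Fix any rational $\bar\tau\in(0,1)$. Restrict Model (1) to series systems with $V=1$ and $\tau^0_\ell=\bar\tau$ for every $\ell$. With $\epsilon$ given in binary, it is NP-hard to find an $\epsilon$-optimal plan, and it is NP-hard to compute $L^*$ to within $\epsilon$. The same holds when error is measured additively in reliability.

**Proof.** We reduce from equal-cardinality Partition, which is NP-complete [8, problem SP12]. Given positive integers $s_1\le\dots\le s_{2n}$ with sum $2S$, it asks whether some $n$ of them sum to $S$.

*Construction.* Put $s_0=S-(s_1+\dots+s_{n-1})$, so that $1\le s_0\le S$. Define

$$
a_\ell=\frac12+\frac{s_\ell}{4S}\quad(\ell=0,\dots,2n),\qquad \Phi=\frac{3n}2+\frac14 .
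$$

Call $I\subseteq\{0,\dots,2n\}$ *exact* if $\sum_{\ell\in I}(1+a_\ell)=\Phi$. Since $\sum_{\ell\in I}s_\ell\le3S$, this holds precisely when $|I|=n$ and $\sum_{\ell\in I}s_\ell=S$. Any other set misses $\Phi$ by at least $1/(4S)$. The set $\{0,\dots,n-1\}$ is always exact. The Partition instance is a yes-instance if and only if some exact set omits $0$.

For each $\ell=0,\dots,2n$, create a subsystem by applying Lemma 7 to $a_\ell$. Add one subsystem $*$ with no uncertainty, $\beta_*=1/2$ and $\lambda_*=8/\bar\tau$. Writing $x_\ell=\tau_\ell-\bar\tau$, impose the single resource constraint

$$
x_0+2\sum_{\ell=1}^{2n}x_\ell+\tau_*\le1. \tag{7}
$$

We first allow the irrational parameters of Lemma 7 and round them at the end.

The *base plan* has $x=0$ and $\tau_*=1$. Its loss in scenario $\gamma\in U_\Phi$ is $L_0-E(\gamma)$, where

$$
L_0=\frac4{\bar\tau}+\Phi+\sum_{\ell=0}^{2n}o_\ell,\qquad
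E(\gamma)=\Big(\Phi-\sum_{\ell=0}^{2n}(p_\ell+y_\ell)\Big)+\sum_{\ell=0}^{2n}D_\ell(p_\ell,y_\ell).
$$

Both terms of $E$ are nonnegative. Below, $u_\ell$ denotes a value at the base plan, so $u_\ell\le3.1$ for $\ell=0,\dots,2n$. At that plan,

$$
\frac{\partial F}{\partial\tau_\ell}=-\frac{(1-\beta_\ell)u_\ell}{\bar\tau}\quad\text{with }0\le\beta_\ell\le0.03,\qquad \frac{\partial F}{\partial\tau_*}=-\frac2{\bar\tau}.
$$

*Lower bounds.* An exact set $I$ gives a scenario with $E=0$: use $(1,a_\ell)$ for $\ell\in I$ and $(0,0)$ elsewhere. Apply the tangent inequality at the base plan to this scenario. With (7), it shows that every feasible plan satisfies

$$
L(\tau)\ge L_0+\frac{(2-u_0)x_0+\sum_{\ell=1}^{2n}(4-u_\ell)x_\ell}{\bar\tau}\ge L_0+\frac{(2-u_0)x_0}{\bar\tau}.
$$

If $0\notin I$, then $u_0\le1.1$. Therefore

$$
L(\tau)\ge L_0-1.1\,x_0/\bar\tau\quad\text{in every instance}, \tag{8}
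$$

$$
L(\tau)\ge L_0+0.9\,x_0/\bar\tau\quad\text{in a yes-instance}. \tag{9}
$$

In particular, $L^*=L_0$ in a yes-instance.

*An upper bound for no-instances.* Choose a rational $\delta>0$ with $1/\delta=O(n^2S^2)$ and

$$
\delta+4(2n+1)\sqrt{\delta/c}\le\frac1{10S}.
$$

Suppose $E(\gamma)\le\delta$. By (6), the set $\{\ell\mid\hat p_\ell=1\}$ misses $\Phi$ by at most $1/(10S)$, so it is exact. In a no-instance, it must contain $0$. Using (6) again,

$$
u_0=o_0+p_0+y_0-D_0\ge1+(1+a_0)-0.1\ge2.4 .
$$

Now consider the plan with $x_0=x$, $\tau_*=1-x$ and all other $x_\ell=0$, where $0<x\le1-\bar\tau$. Second derivatives along this segment are bounded in terms of $\bar\tau$ alone. Hence, for an integer $C>0$ depending only on $\bar\tau$, the loss in any scenario is at most

$$
L_0-E(\gamma)+(2-0.97u_0)\,x/\bar\tau+Cx^2 .
$$

Take $x=\min\{1-\bar\tau,\ \bar\tau\delta/3,\ 1/(10C)\}$. If $E(\gamma)\le\delta$, the bound is at most $L_0-0.2x/\bar\tau$. If $E(\gamma)>\delta$, it is at most $L_0-\delta+2.1x/\bar\tau\le L_0-0.9x/\bar\tau$. Thus a no-instance has

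$$
L^*\le L_0-\mu,\qquad\text{where }\mu=0.2x/\bar\tau\text{ and }1/\mu=O(n^2S^2).
$$

*Deciding the instance.* An estimate of $L^*$ to within $\mu/4$ distinguishes the two cases. So does a $(\mu/4)$-optimal plan. In a yes-instance, (9) gives $x_0/\bar\tau<\mu/2$. In a no-instance, (8) gives $x_0/\bar\tau>\mu/2$.

Finally, $\beta\tau^{\beta-1}\le1/\bar\tau$ throughout the domain. We can therefore round the $\bar\lambda_\ell$ and $\sigma^L_\ell$ to $O(\log(2nS))$ bits while changing $F$ by at most $\mu/16$ everywhere. Tolerance $\mu/8$ for the rounded instance then suffices. Its optimal loss is $O(n)$, so this tolerance is implied by an additive reliability tolerance of $\mu e^{-O(n)}$, which also has polynomial encoding length. ∎

### 4.2 An Approximation Scheme

Model (1) remains convex by Theorem 1(a), so it is enough to find nearly worst-case scenarios. We do this by the profit-scaling technique of Ibarra and Kim [13].

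**Lemma 8.** Given a rational $\xi\in Y$ and $\epsilon,\delta\in(0,1/2)$, we can find $\gamma\in U_\Phi$ with $F(\xi,\gamma)\ge(1-\epsilon)L(\xi)-\delta$. The time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.

**Proof.** Call $\gamma^L_\ell+\gamma^B_\ell$ the *cost* of $\gamma_\ell$. For $z\in[0,2]$, let $\bar w_\ell(z)$ be the largest value of $h_\ell(\xi_\ell,\cdot)$ at cost at most $z$. This function is nondecreasing and $W$-Lipschitz. Since $h_\ell$ is nondecreasing in $\gamma^L_\ell$, the maximum is attained on the boundary of the feasible polygon. Lemma 1 therefore approximates $\bar w_\ell(z)$ and supplies a nearly maximizing point.

Let $P=\max_\ell\bar w_\ell(\min\{\Phi,2\})$, so $P\le L(\xi)$. Choose a rational $q$ between $(\epsilon P+\delta)/(4N)$ and $(\epsilon P+\delta)/(2N)$. For each $\ell$ and each *level* $i=0,\dots,\lceil4N/\epsilon\rceil$, we either certify that $\bar w_\ell(2)<iq$, or find a point with two properties:

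- its loss is at least $(i-1)q$;
- its cost is at most every $z$ for which $\bar w_\ell(z)\ge iq$.

To do so, use a uniform grid on $[0,2]$ with spacing at most $q/(4W)$. Accept a grid point if a $(q/4)$-accurate estimate of $\bar w_\ell$ there is at least $(i-\frac12)q$. If $2$ is rejected, then $\bar w_\ell(2)<iq$. Otherwise, binary search finds an accepted $z$ that equals $0$ or follows a rejected grid point. In the latter case $\bar w_\ell(z)<iq$. A $(q/4)$-accurate maximizer at $z$ has both properties.

Now choose one of these points for each subsystem, maximizing the sum of levels subject to total cost at most $\Phi$. This is done by a dynamic program that stores the least cost for each of the $O(N^2/\epsilon)$ possible sums.

A worst-case scenario has $h_\ell\le P$ for every $\ell$. Its levels $\lfloor h_\ell/q\rfloor$ are therefore available, and their points have total cost at most $\Phi$. The chosen scenario thus has loss at least $L(\xi)-2Nq\ge(1-\epsilon)L(\xi)-\delta$. ∎

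**Theorem 7.** For arbitrary positive initial testing times and $\epsilon,\delta\in(0,1/2)$, we can find $\tau\in X$ with

$$
L(\tau)\le(1+\epsilon)L^*+\delta
$$

in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. In particular, a plan with $R(\tau)\ge R^*-\epsilon$ can be found in time polynomial in the input size and $1/\epsilon$.

**Proof.** Apply Lemma 4 with $Z=Y$ and $\eta=\delta$. At a query $\xi^i$, obtain $\gamma^i$ from Lemma 8, and return $\nabla_\xi F(\xi^i,\gamma^i)$ with error at most $\delta$ in the $1$-norm. Let $\xi^*$ be optimal. By Lemma 4 and convexity, some query satisfies

$$
F(\xi^i,\gamma^i)\le F(\xi^*,\gamma^i)+2\delta\le L^*+2\delta .
$$

Evaluate every $F(\xi^i,\gamma^i)$ to within $\delta$ and return the query with the smallest estimate. Its true value is at most $L^*+4\delta$. By Lemma 8, its robust loss is at most $(L^*+5\delta)/(1-\epsilon)$. Rescaling the tolerances gives the first claim.

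For the second, take $\delta=\epsilon/2$. Then $R^*-R(\tau)\le e^{-L^*}(\epsilon L^*+\delta)\le\epsilon/e+\delta\le\epsilon$. ∎

## 5 Other Redundancy Structures and Separate Budgets

Heydari and Sullivan [12] leave cold standby to future research. They also use a single budget, in part because their integrality property fails when $\lambda$ and $\beta$ have separate budgets. The method of Section 3 handles both variations.

**Theorem 8.** Suppose $\tau^0_\ell\ge1$ for all $\ell$. Theorem 5 remains valid under either or both of the following changes.

(a) Each subsystem is a $k_\ell$-out-of-$M_\ell$ group of identical components, or a cold-standby group of $M_\ell$ identical components with perfect switching. The polynomial factor may then also depend on $\max_\ell M_\ell$.

(b) The single budget is replaced by $\sum_\ell\gamma^L_\ell\le\Phi^L$ and $\sum_\ell\gamma^B_\ell\le\Phi^B$, where $\Phi^L,\Phi^B\in[0,N]$.

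**Proof.** (a) With unit component failure rate, the subsystem lifetime is a sum of independent exponential variables. Their rates are $k,\dots,M$ in the first case, and all equal to one in the second. Such a sum has an increasing failure rate, because that property is closed under convolution [2]. Its failure rate is at most the largest of the rates. Hence its negative log-survival function $H$ is convex, with $H(0)=0$ and $0\le H'\le M$. These properties replace (2).

The two survival functions are

$$
e^{-ku}\sum_{i=k}^M\binom Mi e^{-(i-k)u}(1-e^{-u})^{M-i}
\qquad\text{and}\qquad
e^{-u}\sum_{i=0}^{M-1}\frac{u^i}{i!}.
$$

Both sums are at least one. For the first, this holds because the group survives whenever $k$ specified components do. Thus $H$ and $H'$ can be evaluated to $p$ bits in time polynomial in $M$, $p$ and the length of $u$. This supplies Lemma 1. Nothing else in Section 3 depends on the redundancy structure.

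(b) By Theorem 1(b), $F$ is convex and nondecreasing in the vector $\gamma^L$ when $\gamma^B$ is fixed, and conversely. Starting from a worst-case scenario, replace $\gamma^L$ by a maximizing vertex of $\{\gamma^L\in[0,1]^N\mid\sum_\ell\gamma^L_\ell=\Phi^L\}$. Then do the same for $\gamma^B$.

Now $\gamma^L$ consists of $m^L=\min\{\lfloor\Phi^L\rfloor,N-1\}$ ones, one marked entry $\alpha^L=\Phi^L-m^L$, and zeros. The vector $\gamma^B$ has the same form. Use the nine states $\{0,1,\alpha^L\}\times\{0,1,\alpha^B\}$, with marked entries kept distinct, and set $w_{\ell j}=h_\ell(\cdot\,,j)$.

There are five types of placement for the marks. They may share a subsystem, or lie in different subsystems with each paired with $0$ or $1$. Each type determines the number $N'$ of unmarked subsystems and the numbers $m_1,m_2$ of ones in their two coordinates. If $k$ of them have state $(1,1)$, the counts of $(1,0)$, $(0,1)$ and $(0,0)$ are

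$$
m_1-k,\qquad m_2-k,\qquad N'-m_1-m_2+k .
$$

The patterns of each type therefore form a chain, and every assignment with such a pattern is a feasible scenario. Theorem 3 thus holds with five chains. The rest of Section 3 applies with $r=5$ and $|J|=9$. ∎

## 6 Conclusion

For series-parallel systems with identical components within each subsystem, robust allocation of testing resources is a convex problem. When all initial testing times are at least one, it can be solved to high accuracy in time nearly linear in the number of subsystems. Any smaller lower bound on those times makes high-accuracy solution NP-hard, although an approximation scheme remains available.

These are complexity results. We have not optimized the polynomial factor in Theorem 5 or tested the algorithms numerically. Theorem 4 does not depend on how the restricted models are solved, so an implementation could pass them to a standard convex solver. Two natural further questions concern parallel components that differ and are tested separately, and general coherent subsystems, for which the increasing failure rate property can fail [7].

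## References

[1] M. Awad. Economic allocation of reliability growth testing using Weibull distributions. *Reliability Engineering & System Safety* 152, 2016.

[2] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[3] S. Barman, X. Liu, S. C. Draper and B. Recht. Decomposition methods for large scale LP decoding. *IEEE Transactions on Information Theory* 59, 2013. arXiv:1204.0556.

[4] D. Bertsimas and M. Sim. The price of robustness. *Operations Research* 52, 2004.

[5] D. W. Coit. Economic allocation of test times for subsystem-level reliability growth testing. *IIE Transactions* 30, 1998.

[6] L. H. Crow. Reliability analysis for complex, repairable systems. In *Reliability and Biometry*. SIAM, 1974.

[7] J. D. Esary and F. Proschan. Relationship between system failure rate and component failure rates. *Technometrics* 5, 1963.

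[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] N. Goldberg, M. Poss and Y. N. Marmor. Robust extensible bin packing and a convex knapsack problem. arXiv:2510.23765.

[10] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] M. Heydari. Ph.D. dissertation, Department of Industrial Engineering, University of Arkansas, 2018. scholarworks.uark.edu/etd/2688.

[12] M. Heydari and K. M. Sullivan. Robust allocation of testing resources in reliability growth. *Reliability Engineering & System Safety* 192, 2019. Statements and numbering cited here refer to the manuscript of June 28, 2017.

[13] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22, 1975.

[14] A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software* 24, 2009.

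[15] A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research* 35, 2010.

[16] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics* 8, 1958.

[17] W. Wang, Y. Xu and L. Hou. Optimal allocation of test times for reliability growth testing with interval-valued model parameters. *Proceedings of the Institution of Mechanical Engineers, Part O* 233, 2019.
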